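# Specialized Equilibria of Public Goods Games over Networks: Sharp Welfare Guarantees at Fixed Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the public goods game of Bramoullé and Kranton, an equilibrium is specialized if every agent either exerts the maximum effort or free rides. Pandit and Kulkarni proved that, on a fixed network, specialized equilibria attain the maximum equilibrium welfare in the limit as the concavity $\sigma_b$ of the benefit function tends to one, and on forests also as it tends to zero. We replace these limits by bounds that hold at fixed concavity, uniformly over networks. Measure welfare from its level without links. The best specialized equilibrium then loses at most a fraction $(1-\sigma_b)/2$ of the maximum equilibrium welfare, and at most $(1-\sigma_b)/\mathrm e$ if $\sigma_b\ge 1/2$. For each $\sigma_b\ge 9/10$, the worst loss over $n$-agent games converges, as $n\to\infty$, to exactly $\kappa(1-\sigma_b)$, where $\kappa=\nu^2\mathrm e^{-\nu}=0.2058\ldots$ and $\nu=(\sqrt5-1)/2$. Over all benefit functions, the supremum of the loss is exactly $1/2$ for general networks and exactly $1/6$ for forests. A lottery over specialized equilibria achieves the first two bounds for every agent at once, and for this individual guarantee the constant $1/\mathrm e$ is optimal.

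## 1 Introduction

Bramoullé and Kranton [3] model the provision of a public good by agents who pay for their own effort and also enjoy the effort of their neighbours. The game typically has many equilibria. Among them are the *specialized* equilibria, in which a maximal independent set of agents does all the work. If these are to serve as a refinement of the Nash equilibrium, one should know how much welfare is given up by discarding the others.

The closest earlier result is due to Pandit and Kulkarni [10, Theorem 1], who build on their work on linear complementarity problems [9]. They fix the network and let the concavity $\sigma_b$ tend to one. The welfare of a maximum degree-weighted independent set then approaches the maximum equilibrium welfare. On a forest, a smallest maximal independent set does the same as $\sigma_b\to0$. Chadha and Kulkarni [6] state a version of the first limit for weighted welfare, and bound effort and welfare by graph parameters when efforts are imperfect substitutes. To our knowledge, no sharp bound on the loss from specialization was known away from these limits.

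This paper gives such bounds. Starting from any equilibrium, we draw a random specialized equilibrium in which every agent keeps, in expectation, more than half of what it gained from the network. A finer analysis of the same lottery determines the worst loss of total welfare in large networks for every $\sigma_b\ge9/10$. A different lottery gives the sharp constant for forests.

Several of our tools are borrowed. Selecting the vertices that come first in their neighbourhoods is the standard proof of the Caro–Wei bound [5], and one of our potential functions is a weighted form of that bound (see [11]). The weighted greedy rule that we use also appears in work of Mestre, Trinh and Wirth [8] on fair diversification. Guarantees of the form $1-\varepsilon/\mathrm e$, and comparisons with Poisson variables, are familiar from submodular and concave coverage maximization under matroid or cardinality constraints [12, 2]. Those results do not apply here, because the independent sets of a graph do not in general form a matroid. We also use Lindeberg's replacement method, Broder's min-hash partition [4], and the charging of clustering errors to induced paths, as in [1]. Our main step is to show that the correlations created by the network are paid for by additional specialists.

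### 1.1 Model, terminology and main results

Let $G=(V,E)$ be a network of $n$ agents. **Throughout, no agent is isolated.** Write $N_i$ for the set of neighbours of $i$, $N[i]=N_i\cup\{i\}$, and $x(A)=\sum_{j\in A}x_j$. At a profile of efforts $x\ge0$, agent $i$ has utility
$$U_i(x)=b\big(x(N[i])\big)-cx_i,$$
where $b'>0$, $b''<0$, and $b'(e^*)=c$ for some $e^*>0$. An agent is a *free rider* if $x_i=0$, a *supporting agent* if $x_i>0$, and a *specialist* if $x_i=e^*$. The *concavity* of $b$, as defined in [3, 10], is
$$\sigma_b=\frac{b(ne^*)-b(e^*)}{ce^*(n-1)}\in(0,1).$$

Welfare is $W(x)=\sum_iU_i(x)$. Let $W^*$ be its maximum over all equilibria, and $W^{\mathsf S*}$ its maximum over specialized equilibria. Without links, every agent would obtain $b(e^*)-ce^*$, and welfare would be $W^0=n(b(e^*)-ce^*)$. Define the *gain* of agent $i$ and the *loss from specialization* by
$$g_i(x)=U_i(x)-\big(b(e^*)-ce^*\big),\qquad \Lambda=\frac{W^*-W^{\mathsf S*}}{W^*-W^0}.$$
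Adding a constant to $b$ does not change $\Lambda$. If $b(0)\ge0$, then $W^0>0$, so $W^{\mathsf S*}\ge(1-\Lambda)W^*$. Finally, with $\mathrm e$ denoting Euler's number, let
$$\kappa=\max_{t\ge0}\frac{t\,\mathrm e^{-t}}{1+t}=\nu^2\mathrm e^{-\nu}=0.20588\ldots,\qquad \nu=\frac{\sqrt5-1}{2}.$$

**Theorem 1 (Welfare of specialized equilibria at fixed concavity).** *In every such game:*

*(a) $\Lambda\le(1-\sigma_b)/2$.*

*(b) If $\sigma_b\ge1/2$, then $\Lambda\le(1-\sigma_b)/\mathrm e$.*

*(c) If $\sigma_b\ge9/10$, then $\Lambda\le(\kappa+M/n)(1-\sigma_b)$, where $M=2\cdot10^5$.*

*Conversely, let $\Lambda_n(\sigma)$ be the supremum of $\Lambda$ over games with $n$ agents and $\sigma_b=\sigma$.*

*(d) For every $\sigma\in(0,1)$, $\ \liminf_{n}\Lambda_n(\sigma)\ge\max\{\kappa(1-\sigma),\ \tfrac12-\sqrt\sigma\}$.*

*Hence the supremum of $\Lambda$ over all games is $1/2$, and*
$$\lim_{n\to\infty}\Lambda_n(\sigma)=\kappa(1-\sigma)\qquad\text{for } 9/10\le\sigma<1 .$$

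Parts (a) and (b) come from a statement about single agents, which therefore also covers welfare with arbitrary nonnegative weights.

**Theorem 2 (Gains of individual agents).** *For every equilibrium $x$ there is a random specialized equilibrium $y$, whose law depends only on $G$ and $x$, such that for every agent $i$:*

*(a) $\mathbb E\,g_i(y)\ge\big(1-\frac{1-\sigma_b}{2}\big)g_i(x)$.*

*(b) If $\sigma_b\ge1/2$, then $\mathbb E\,g_i(y)\ge\big(1-\frac{1-\sigma_b}{\mathrm e}\big)g_i(x)$.*

*Moreover:*

*(c) At no value of $\sigma_b$ does (b) hold for all games with a constant smaller than $1/\mathrm e$, even if the law of $y$ may depend on $b$.*

**Theorem 3 (Welfare in forest networks).** *Suppose $G$ is a forest.*

*(a) For every benefit function, $\Lambda\le1/6$. No smaller constant works for all games on forests.*

*(b) If $\tilde b$ interpolates $b$ linearly between the integer multiples of $e^*$, then $W^*-W^{\mathsf S*}\le n\max_{[e^*,ne^*]}(b-\tilde b)$.*

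These results contain the two limits of [10, Theorem 1(a),(b)]. On a fixed network, Theorem 1(a) gives $W^*-W^{\mathsf S*}\to0$ as $\sigma_b\to1$. On a fixed forest, Theorem 3(b) gives the same as $\sigma_b\to0$, because $b-\tilde b\le ce^*(n-1)\sigma_b$ on $[e^*,ne^*]$. Maximizing the limiting welfare over the finitely many specialized equilibria yields the particular equilibria named there.

| Networks | Concavity | Criterion | Worst relative loss |
|---|---|---|---|
| all | any | welfare | $1/2$ |
| forests | any | welfare | $1/6$ |
| all | fixed $\sigma_b\ge1/2$ | each agent's gain, under a lottery | $(1-\sigma_b)/\mathrm e$ |
| all, as $n\to\infty$ | fixed $\sigma_b\ge9/10$ | welfare | $\kappa(1-\sigma_b)$ |

*Table 1: The exact values established by Theorems 1–3.*

### 1.2 Organization of the paper

Section 2 collects facts about gains and about sums of Bernoulli variables. Section 3 constructs and analyses the lottery. Sections 4, 5 and 6 prove Theorems 2, 1 and 3, respectively, and Section 7 concludes. The Appendix proves the inequality from which $\kappa$ arises.

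## 2 Background

### 2.1 Equilibria and gains

Rescaling efforts and utilities, we assume $c=e^*=1$. We write $\sigma=\sigma_b$, $\varepsilon=1-\sigma$ and $d=n-1$.

By [3], $x$ is an equilibrium if and only if $x_i=(1-x(N_i))_+$ for all $i$. Thus $x(N[u])=1$ for each supporting agent $u$, and $x(N_i)\ge1$ for each free rider $i$. The specialized equilibria are the characteristic vectors $\mathbf 1_S$ of maximal independent sets $S$.

At any equilibrium,
$$g_i(x)=\varphi\big(x(N_i)\big),\qquad \varphi(t)=\begin{cases}t,&0\le t\le1,\\ 1+b(t)-b(1),&t\ge1.\end{cases}$$
The function $\varphi$ is increasing, concave and 1-Lipschitz, and $n-\varphi(n)=\varepsilon d$.

**Lemma 4 (Lower bounds by secants).**

*(a) $\varphi(z)\ge\sigma z+\varepsilon\min(z,1)$ on $[0,n]$.*

*(b) Let $1\le\mu\le d$ and $\tau=(n-\mu)/d$. There is $\beta\in[0,1]$ with $\beta\le\varepsilon/\tau$ such that, on $[0,n]$,*
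$$\varphi(z)\ge\frac{\varphi(\mu)}{\mu}\,\ell(z),\qquad \ell(z):=z-\beta(z-\mu)_+=\mu+(1-\beta)(z-\mu)-\beta(\mu-z)_+ .$$

**Proof.** For (a), interpolate $\varphi$ linearly at $0,1,n$. For (b), interpolate at $0,\mu,n$. The two slopes satisfy $0\le s'\le s\le1$. Put $\beta=1-s'/s\le1-s'$. Since $\varphi(\mu)\le\mu$, we have $(1-s')(n-\mu)\le n-\varphi(n)=\varepsilon d$. ∎

The next lemma lets us compute examples with piecewise linear gains.

**Lemma 5 (Limiting benefit functions).** *Fix $a\ge1$.*

*(a) There are benefit functions whose $\varphi$ converges uniformly to $\min(t,a)$.*

*(b) Fix $\sigma\in(0,1)$. For all large $n$ there is a benefit function that has concavity $\sigma$ for $n$ agents, such that as $n\to\infty$ its $\varphi$ converges pointwise to $\varphi_a(t)=t-\varepsilon(t-a)_+$.*

**Proof.** Define $\psi_n(1)=1$ and $\psi_n'(t)=(1+\mathrm e^{n(1-a)})/(1+\mathrm e^{n(t-a)})$. Then $\psi_n$ is a benefit function, and $\psi_n\to\min(t,a)$ uniformly on $[1,\infty)$. For (b), take $b(t)=s_nt+(1-s_n)\psi_n(t)$, where $s_n+(1-s_n)(\psi_n(n)-1)/(n-1)=\sigma$. Then $s_n\to\sigma$. ∎

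We apply (b) by *replicating* a fixed network $G_0$. This means filling $n$ places with disjoint copies of $G_0$ and one clique having between $2$ and $|V(G_0)|+1$ agents. The clique contributes a bounded total gain. Hence ratios of total gains converge to those computed on $G_0$ with $\varphi_a$.

### 2.2 Sums of Bernoulli variables

A *Bernoulli sum* is a finite sum of independent $\{0,1\}$-valued random variables.

**Theorem 6 (Hoeffding [7, Corollary 2.1 and Theorem 3]).** *Consider the Bernoulli sums $Y$ with $k$ terms and mean $\mu$.*

*(a) For any function $f$, $\mathbb Ef(Y)$ has a maximizer in which all success probabilities other than $0$ and $1$ are equal.*

*(b) If $f$ is convex, then $\mathrm{Bin}(k,\mu/k)$ is a maximizer.*

Adding zero terms and letting $k\to\infty$ shows that $\mathbb E(\mu-Y)_+$ is at most its value for a Poisson variable of mean $\mu$. Put $j=\lfloor\mu\rfloor$ and $\pi_j(\mu)=\mathrm e^{-\mu}\mu^j/j!$. For $p=\mu/k<1$ and $q=1-p$, direct summation gives
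$$\mathbb E\big(\mu-\mathrm{Bin}(k,p)\big)_+=\mu\binom{k-1}{j}p^jq^{k-j},\qquad \mathbb E\big(\mu-\mathrm{Pois}(\mu)\big)_+=\mu\,\pi_j(\mu).\tag{1}$$

For $\mu\ge1$ define
$$h(z)=(\mu-z)_+-2\cdot\mathbf 1\{z=0\}.\tag{2}$$

**Lemma 7.** *Every Bernoulli sum $Y$ with mean $\mu\ge1$ satisfies $\mathbb Eh(Y)\le\kappa\mu$.*

The proof is in the Appendix.

## 3 Structure of equilibria

Fix an equilibrium $x$. Give the supporting agents $u$ independent exponential clocks $\omega_u$ of rates $x_u$. The clocks of free riders never ring. Define three independent sets $I\subseteq J\subseteq S$:

- $I$ consists of the supporting agents $u$ who ring first in $N[u]$.
- $J$ is obtained by scanning the supporting agents in the order of their clocks, and accepting each one who has no accepted neighbour.
- $S$ is a maximal independent set of $G$ containing $J$, chosen by any fixed rule.

Our lottery is $y=\mathbf 1_S$. Every specialist of $x$ lies in $I$, and every agent of $S\setminus J$ is a free rider in $x$.

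Fix an agent $i$, and let $T$ be its set of supporting neighbours. Put
$$\mu=x(T),\qquad Z=|I\cap T|,\qquad X=|J\cap T|,\qquad \gamma=\mathbb EX-\mu .$$
Then $g_i(x)=\varphi(\mu)$ and $g_i(y)\ge\varphi(X)$. For distinct supporting agents $u,v$, let
$$o_{uv}=x(N[u]\cap N[v]),\qquad r_{uv}=\frac{o_{uv}}{2-o_{uv}}.$$
Note that $x(N[u]\cup N[v])=2-o_{uv}$. We write $\Delta f(z)=f(z+1)-f(z)$, and *nonadjacent* always means distinct and nonadjacent.

### 3.1 Agents who ring first

**Lemma 8.**

*(a) $\mathbb P(u\in I)=x_u$, so $\mathbb EZ=\mu$ and $\gamma\ge0$. For nonadjacent supporting agents, $\mathbb P(u,v\in I)=x_ux_v(1+r_{uv})$.*

*(b) $\operatorname{Var}Z\le\sum_{u\in T}\chi(x_u)$, where $\chi(t)=2t(1-t)/(1+t)$ is concave on $[0,1]$.*

*(c) If $\mu\le1$, then $\mathbb P(Z\ge1)\ge\mu/2$. If $1\le\mu\le2$, then $\mathbb E\min(Z,\mu)\ge\mu/2+\mu^2/(4d)$.*

**Proof.** (a) The first claim holds because $x(N[u])=1$. For $u,v\in I$, one of the two must ring first in $N[u]\cup N[v]$, and the other must then ring first in its own closed neighbourhood. By memorylessness, this has probability $2x_ux_v/(2-o_{uv})$.

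(b) Adjacent agents contribute negative covariances. For $v\notin N[u]$ we have $o_{uv}\le1-x_u$. Also
$$\sum_{v\notin N[u]}x_vo_{uv}=\sum_{w\in N_u}x_w\,x(N[w]\setminus N[u])\le(1-x_u)^2 .$$
The terms of the variance indexed by $u$ therefore total at most $x_u(1-x_u)+x_u(1-x_u)^2/(1+x_u)=\chi(x_u)$. Concavity follows from $\chi(t)=4-2t-4/(1+t)$.

(c) For $v\in T$ let $m_v=x(T\setminus N[v])\le\mu-x_v$. The event $\{v\in I,\ \omega_v\in dt\}$ has probability $x_v\mathrm e^{-t}dt$. Given this event, the number of agents of $T$ who ring before $v$ is stochastically at most $\mathrm{Pois}(m_vt)$. Counting only the first agent, or the first two agents, of $T$ to ring gives
$$\mathbb E\min(Z,1)\ge\sum_{v\in T}\frac{x_v}{1+m_v},\qquad \mathbb E\min(Z,2)\ge\sum_{v\in T}x_v\frac{1+2m_v}{(1+m_v)^2}.$$
The first claim follows. For the second, $(m-1)^2\ge0$ yields $1/(1+m)\ge(3-m)/4$ and $(1+2m)/(1+m)^2\ge(4-m)/4$. Since $\min(Z,\mu)=(2-\mu)\min(Z,1)+(\mu-1)\min(Z,2)$ and $|T|\le d$,
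$$\mathbb E\min(Z,\mu)\ge\sum_{v\in T}x_v\frac{2+\mu-m_v}{4}\ge\frac\mu2+\frac14\sum_{v\in T}x_v^2\ge\frac\mu2+\frac{\mu^2}{4d}.\qquad∎$$

### 3.2 The surplus of specialists

Call an ordered triple $(u,w,v)$ of supporting agents a *wedge* if $u\in T$, $w$ is adjacent to both $u$ and $v$, and $v\notin N[u]$. Wedges cause the positive correlations in Lemma 8(a). They also create a surplus, because accepting $v$ removes a competitor of $u$.

Let $Y=\sum_{u\in T}\xi_u$, where the $\xi_u$ are independent Bernoulli variables with means $x_u$.

**Lemma 9 (The surplus pays for correlations).**

*(a) $\displaystyle\gamma\ge\sum_{\text{wedges }(u,w,v)}\frac{x_ux_wx_v}{x(N[u]\cup N[w]\cup N[v])}$.*

*(b) If $\Delta f$ is nonincreasing with values in $[0,1]$, then $\mathbb Ef(X)\ge\mathbb Ef(Y)-\gamma/2$.*

**Proof.** By memorylessness, $J$ is produced by the following chain. Start with $U$ equal to the set of supporting agents. While $U\neq\emptyset$, accept $w\in U$ with probability $x_w/x(U)$, and delete $N[w]$ from $U$.

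At a given state, let $k$ be the number of accepted agents in $T$. Let $Q(U)$ be the sum of $x_ux_wx_v$ over wedges contained in $U$. By the *drift* of a quantity we mean its expected one-step change multiplied by $x(U)$.

(a) For $u\in U$ put $\rho_u=x(N[u]\cap U)\in(0,1]$, and let
$$\Psi=k+\sum_{u\in T\cap U}x_u/\rho_u .$$
Initially $\Psi=\mu$, and finally $\Psi=X$.

Consider $u\in T\cap U$. Its acceptance contributes $x_u$ to the drift of $k$. Its deletion contributes $-\rho_u\cdot x_u/\rho_u$ to the drift of the sum, so these two contributions cancel. Accepting $v\in U\setminus N[u]$ lowers $\rho_u$ by $x(N[u]\cap N[v]\cap U)$, and raises $1/\rho_u$ by at least as much. Hence $\Psi$ has drift at least $Q(U)$, and
$$\gamma\ge\mathbb E\sum_{\text{steps}}\frac{Q(U)}{x(U)}.\tag{3}$$

A given wedge stops being contained in $U$ exactly once. At each step until then, this happens with probability at most $x(N[u]\cup N[w]\cup N[v])/x(U)$. Therefore
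$$\mathbb E\sum_{\text{steps}}\frac{\mathbf 1\{u,w,v\in U\}}{x(U)}\ge\frac1{x(N[u]\cup N[w]\cup N[v])}.$$
Together with (3), this proves (a).

(b) At a given state write $\xi(A)=\sum_{u\in A\cap T\cap U}\xi_u$, and let $\Phi=\mathbb E_\xi f(k+\xi(V))$. Initially $\Phi=\mathbb Ef(Y)$, and finally $\Phi=f(X)$. Put $\delta_u=\mathbb E_\xi\Delta f(k+\xi(V\setminus N[u]))\ge0$. Accepting $w$ changes $\Phi$ to
$$\Phi_w=\mathbb E_\xi f\big(k+\xi(V\setminus N[w])\big)+\mathbf 1\{w\in T\}\,\delta_w .$$

List $N[w]\cap T\cap U$ as $u_1,\dots,u_m$. Telescoping gives
$$f(k+\xi(V))-f\big(k+\xi(V\setminus N[w])\big)=\sum_j\xi_{u_j}\,\Delta f\big(k+\xi(V\setminus\{u_1,\dots,u_j\})\big).$$
Moreover,
$$\Delta f\big(k+\xi(V\setminus\{u_1,\dots,u_j\})\big)\le\Delta f\big(k+\xi(V\setminus N[u_j])\big)+\sum_{l<j,\ u_l\notin N[u_j]}\xi_{u_l}.$$
If the last sum is zero, this holds because $\Delta f$ is nonincreasing. Otherwise it holds because $0\le\Delta f\le1$.

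The right side is independent of $\xi_{u_j}$. Hence
$$\Phi-\Phi_w\le\sum_jx_{u_j}\delta_{u_j}-\mathbf 1\{w\in T\}\delta_w+\sum_{l<j,\ u_l\notin N[u_j]}x_{u_l}x_{u_j}.$$
Multiply by $x_w$ and sum over $w\in U$. The first two terms give $\sum_{u\in T\cap U}x_u\delta_u(\rho_u-1)\le0$. The last gives at most $Q(U)/2$, since each pair forms two wedges with $w$. So $\Phi$ has drift at least $-Q(U)/2$, and (3) finishes the proof. ∎

### 3.3 Comparison with independent groups

The function $h$ of (2) is not convex, so Lemma 9(b) does not control it. We instead compare $Z$ with a Bernoulli sum that has one term for each group of agents with similar neighbourhoods.

**Lemma 10.** *If $\mu\ge1$, then $\mathbb Eh(Z)\le\kappa\mu+6\gamma$.*

**Proof.** *Step 1: a fixed partition.* Let $C_1,\dots,C_m$ partition $T$, with $x(C_j)\le1$ for all $j$. Put $Z_j=|I\cap C_j|$. Let $B_j$ be Bernoulli variables with means $x(C_j)$, independent of each other and of the clocks. With $R_j=\sum_{l<j}Z_l+\sum_{l>j}B_l$, telescoping and Lemma 7 give
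$$\mathbb Eh(Z)\le\kappa\mu+\sum_j\mathbb E\big[h(R_j+Z_j)-h(R_j+B_j)\big].$$

We have $\Delta h(0)=1$, and $\Delta h(z)\in[-1,0]$ for $z\ge1$. Thus
$$\Delta h(z')-\Delta h(z)\le\mathbf 1\{z'>z\}+2\cdot\mathbf 1\{z'<z\}.\tag{4}$$
In particular, $h(R_j+Z_j)-h(R_j)\le Z_j\Delta h(R_j)+\binom{Z_j}2$. So the $j$th term of the sum is at most
$$\mathbb E\binom{Z_j}{2}+\sum_{v\in C_j}x_v\Big(\mathbb E[\Delta h(R_j)\mid v\in I]-\mathbb E\,\Delta h(R_j)\Big).\tag{5}$$

To condition on $v\in I$, modify the clocks as follows. Suppose $w$ rings first in $N[v]$, at time $t$. If $w\ne v$, reset $\omega_v$ to $t$, and reset $\omega_w$ to $t$ plus a fresh exponential variable of rate $x_w$. The time $t$ is independent of the identity of $w$. By memorylessness, the new clocks therefore have the law of the old ones conditioned on $v\in I$. Let $I'$ be the resulting set.

No clock other than $\omega_v$ has decreased. So for $u\notin N[v]$, $u\in I$ implies $u\in I'$, and $\mathbb P(u\in I'\setminus I)=x_ur_{uv}$ by Lemma 8(a). For $u\in N_v$ we have $u\notin I'$, and $\mathbb P(u\in I\setminus I')=x_u$. By (4), the difference of expectations in (5) is at most
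$$\sum_{l<j}\Big(\sum_{u\in C_l\setminus N_v}x_ur_{uv}+2\sum_{u\in C_l\cap N_v}x_u\Big).$$

Consequently $\mathbb Eh(Z)-\kappa\mu\le\sum x_ux_vk_{uv}$, where the sum is over unordered pairs in $T$ and
$$k_{uv}=\begin{cases}r_{uv}+\mathbf 1\{u,v\text{ lie in the same part}\},&u,v\text{ nonadjacent},\\ 2\cdot\mathbf 1\{u,v\text{ lie in different parts}\},&u,v\text{ adjacent}.\end{cases}$$

*Step 2: a random partition.* Take an independent copy of the clocks. Group the agents $u\in T$ according to which agent rings first in $N[u]$. Each part lies in $N[w]$ for some supporting agent $w$, so its total effort is at most $1$.

Two agents $u,v$ share a part exactly when the first agent of $N[u]\cup N[v]$ lies in $N[u]\cap N[v]$. This has probability $r_{uv}$. Averaging Step 1 gives $\mathbb Eh(Z)\le\kappa\mu+A_1+2A_2$, where, summing over ordered pairs in $T$,
$$A_1=\sum_{u,v\text{ nonadjacent}}\frac{x_ux_v\,o_{uv}}{2-o_{uv}},\qquad A_2=\sum_{u,w\text{ adjacent}}\frac{x_ux_w(1-o_{uw})}{2-o_{uw}}.$$

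Expand $o_{uv}=x(N_u\cap N_v)$ in $A_1$, and $1-o_{uw}=x(N[w]\setminus N[u])$ in $A_2$. Each becomes a sum over distinct wedges $(u,w,v)$, with numerator $x_ux_wx_v$. In each term the denominator is the effort in the union of two of the three closed neighbourhoods. This is at least $1$, hence at least half the effort in the union of all three. Lemma 9(a) now gives $A_1\le2\gamma$ and $A_2\le2\gamma$. ∎

## 4 Refinement of the equilibrium based on individual gains

Suppose $i$ is a free rider, so that $1\le\mu\le d$. Take $\tau$ and $\beta$ from Lemma 4(b), and put
$$D=\mathbb E(\mu-X)_+,\qquad D_Y=\mathbb E(\mu-Y)_+ .$$
That lemma gives
$$\mathbb E\varphi(X)\ge\varphi(\mu)\Big(1-\frac{\beta D-(1-\beta)\gamma}{\mu}\Big).\tag{6}$$
Since $X\ge Z$ and $\mathbb EZ=\mu$, and by Lemma 9(b) with $f=\min(\cdot,\mu)$,
$$D\le\tfrac12\mathbb E|Z-\mu|\le\tfrac12\sqrt{\operatorname{Var}Z},\qquad D\le D_Y+\gamma/2.\tag{7}$$

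**Lemma 11 (Shortfall of a free rider).**

*(a) $D\le\tau\mu/2$ and $D_Y\le\tau\mu/\mathrm e$.*

*(b) If $0\le\theta\le\min(1,3-4\tau)$, then $\theta D+(1-\theta)D_Y\le\tau\mu/\mathrm e$.*

**Proof.** Put $p=\mu/d$ and $q=1-p$, so that $\tau=q+1/d$. Pad the efforts in $T$ with zeros to $d$ terms. Jensen's inequality gives $\operatorname{Var}Z\le d\chi(p)=2\mu q/(2-q)\le\mu q(1+q)$, and likewise $\operatorname{Var}Y\le\mu q$. Hence
$$D\le\tfrac12\sqrt{\mu q(1+q)},\qquad D_Y\le\tfrac12\sqrt{\mu q}.\tag{8}$$
We may therefore assume $q>0$.

(a) Suppose $\mu\ge2$. With $r=d-\mu$ we have $\mu(r+1)^2\ge2r(\mu+r)$, that is, $\mu\tau^2\ge2q$. Then (8) gives $D\le\tau\mu/2$ and $D_Y\le\tau\mu/\sqrt8\le\tau\mu/\mathrm e$.

Suppose $\mu<2$, so that $1-p/2\le\tau$. Lemma 8(c) gives $D\le\frac\mu2(1-p/2)$. By Theorem 6(b), (1), and the inequality $z\mathrm e^{-z}\le1/\mathrm e$,
$$D_Y\le\mu p(d-1)q^{d-1}\le\frac{\mu p}{\mathrm e\ln(1/q)}\le\frac\mu{\mathrm e}\Big(1-\frac p2\Big).$$
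The last step uses $\ln(1/q)\ge2p/(2-p)$.

(b) Put $t=1-\tau$. The hypothesis gives $t\ge1/4$ and $\theta\le4t-1$. Since $p-t=1/d$,
$$\frac q\mu=\frac{(1-p)(p-t)}p=1+t-p-\frac tp\le(1-\sqrt t)^2 .$$
Also $1+\theta q\le1+(4t-1)(1-t)=5t-4t^2$, and
$$\frac{\mathrm e^2}4(5t-4t^2)\le1.85\,(5t-4t^2)\le\frac{5+7t}3\le(1+\sqrt t)^2 .$$
The middle inequality holds because $22.2t^2-20.75t+5$ has negative discriminant. The last holds because $\sqrt t\ge(1+2t)/3$ on $[1/4,1]$. By (8) and concavity of the square root,
$$\theta D+(1-\theta)D_Y\le\tfrac12\sqrt{\mu q(1+\theta q)}\le\frac\mu{\mathrm e}(1-\sqrt t)(1+\sqrt t)=\frac{\tau\mu}{\mathrm e}.\qquad∎$$

### Proof of Theorem 2

(a) If $i$ is a supporting agent, then $g_i(x)=\mu<1$, and Lemma 4(a) gives
$$\mathbb E\varphi(X)\ge\sigma(\mu+\gamma)+\varepsilon\,\mathbb P(X\ge1).\tag{9}$$
By Lemma 8(c), this is at least $(1-\varepsilon/2)\mu$. If $i$ is a free rider, then $\beta D\le\beta\tau\mu/2\le\varepsilon\mu/2$, and (6) applies.

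(b) For a supporting agent, Lemma 9(b) gives
$$\mathbb P(X\ge1)\ge1-\mathrm e^{-\mu}-\gamma/2\ge(1-1/\mathrm e)\mu-\gamma/2 .$$
Since $\sigma\ge\varepsilon/2$, the claim follows from (9).

For a free rider, by (6) and $\beta\tau\le\varepsilon$ it suffices to show that
$$\beta D-(1-\beta)\gamma\le\beta\tau\mu/\mathrm e .$$
If $\beta\le2/3$, the left side is at most $\beta(D-\gamma/2)\le\beta D_Y$, and Lemma 11(a) applies.

If $\beta>2/3$, put $\theta=3-2/\beta\in(0,1]$. Then $1-\beta=\beta(1-\theta)/2$, so by (7) the left side is at most $\beta(\theta D+(1-\theta)D_Y)$. Since $\beta\le\varepsilon/\tau\le1/(2\tau)$, we have $\theta\le3-4\tau$, and Lemma 11(b) applies.

(c) Take $m\ge2$ disjoint cliques of size $m$, whose members each exert effort $1/m$. For each of the $m^m$ ways to pick one agent from every clique, add a free rider adjacent to exactly those agents. This is an equilibrium in which every free rider gains $1$.

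An independent set meets each clique at most once. So the number of its members adjacent to a uniformly chosen free rider is stochastically at most $\mathrm{Bin}(m,1/m)$. With the gain function $\varphi_1$ of Lemma 5, the average gain of these agents in any specialized equilibrium is thus at most $1-\varepsilon(1-1/m)^m$. Replicate the network as in Section 2.1, and then let $m\to\infty$. ∎

## 5 Refinement of the equilibrium based on welfare

Total welfare behaves better than the gain of a single agent. If a free rider is left without a neighbour in $J$, then either a neighbour joins $S$, or the free rider itself joins $S$ and benefits others. The negative term in $h$ records this compensation.

### Proof of Theorem 1

(a), (b) Apply Theorem 2 to a welfare maximizing equilibrium and sum over the agents. Some outcome of the lottery has welfare at least its expected value.

(c) If $n<5M$, then $\kappa+M/n>1/\mathrm e$, and (b) applies. So let $n\ge5M$, and let $x$ be any equilibrium. Let $F$ be its set of free riders, and let $H=\{u:0<x_u<1\}$. All supporting neighbours of an agent of $H$ lie in $H$, and there is at least one. Put $L=\sum_{u\in H}(1-x_u)$. Indexing $X$ and $\mu$ by the agent, we have
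$$W(x)-W^0=L+\sum_{i\in F}\varphi(\mu_i).$$

*Step 1: accounting.* We show that
$$\mathbb EW(y)-W^0\ge L+\sum_{i\in F}\Big(\mathbb E\varphi(X_i)+\sigma\,\mathbb P(X_i=0)\Big).\tag{10}$$
For $u\in H$, put $\eta_u=\mathbb P(u\in J)-x_u\ge0$. If $u\notin J$, then $u$ has a neighbour in $J$. Lemma 4(a) therefore gives
$$\mathbb Eg_u(y)\ge\sigma\Big(1-x_u+\sum_{v\in N_u\cap H}\eta_v+\mathbb E|N_u\cap(S\setminus J)|\Big)+\varepsilon(1-x_u-\eta_u).$$

Sum over $u\in H$. Each $\eta_v$ receives a coefficient of at least $\sigma-\varepsilon\ge0$. Each agent of $S\setminus J$ has a supporting neighbour, and that neighbour lies in $H$ because all specialists lie in $J$. Hence
$$\sum_{u\in H}\mathbb Eg_u(y)\ge L+\sigma\sum_{i\in F}\mathbb P(i\in S).$$

For $i\in F$ with $X_i=0$, either $i\in S$ or $g_i(y)\ge1$. So in all cases
$$g_i(y)+\sigma\mathbf 1\{i\in S\}\ge\varphi(X_i)+\sigma\mathbf 1\{X_i=0\}.$$
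The remaining agents have nonnegative gains, so (10) follows.

It now suffices to prove, for each free rider,
$$\mathbb E\varphi(X)+\sigma\,\mathbb P(X=0)\ge\big(1-(\kappa+M/n)\varepsilon\big)\varphi(\mu).\tag{11}$$

*Step 2: free riders with $\mu<M$.* Here $\tau\ge1-M/n\ge4/5$, so $\beta\le\varepsilon/\tau\le1/8$. Let
$$\hat\ell(z)=\ell(z)+2\beta\,\mathbf 1\{z=0\}=\mu+(1-\beta)(z-\mu)-\beta h(z).$$
All increments of $\hat\ell$ are at least $1-2\beta$. Since $X\ge Z$, Lemma 10 gives
$$\mathbb E\hat\ell(X)\ge\mu-\beta\,\mathbb Eh(Z)+(1-2\beta)\gamma\ge(1-\kappa\beta)\mu+(1-8\beta)\gamma\ge(1-\kappa\beta)\mu .$$
Because $\sigma\ge2\beta$ and $\varphi(\mu)\le\mu$, Lemma 4(b) shows that the left side of (11) is at least $\frac{\varphi(\mu)}\mu\mathbb E\hat\ell(X)$. Finally, $\kappa\beta\le\kappa\varepsilon/\tau\le(\kappa+M/n)\varepsilon$.

*Step 3: free riders with $\mu\ge M$.* If $H$ is empty, then $D=0$ and (6) gives (11). Otherwise
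$$|H|=\sum_{u\in H}x(N[u])\ge2x(H),$$
so the mean effort $\bar x$ on $H$ is at most $1/2$. By Lemma 8(b), $\chi(1)=0$ and Jensen's inequality,
$$\operatorname{Var}Z\le|H|\chi(\bar x)=\frac{2\bar x}{1+\bar x}L\le\frac{2L}3 .$$
Also $\operatorname{Var}Z\le2\mu$. Since there is a free rider, $n-\mu\ge\sum_{j\in V}(1-x_j)\ge1+L\ge2\sqrt L$. By (7),
$$\frac D{\tau\mu}\le\frac D\mu+\frac D{n-\mu}\le\frac1{\sqrt{2M}}+\frac1{\sqrt{24}}<0.2058<\kappa .$$
So $\beta D\le\kappa\varepsilon\mu$, and (6) gives (11).

(d) By Lemma 5(b) and replication, it suffices to compute on fixed networks with a gain function $\varphi_a$.

For the first bound, let $k=\lfloor\nu m\rfloor$ and $a=1+k/m$. Build a network and an equilibrium as follows.

- Take $k$ disjoint cliques of size $m$, whose members each exert effort $1/m$.
- For each of the $m^k$ ways to pick one agent from every clique, add a free rider adjacent to those agents.
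- Add one specialist, and join the specialist and all the free riders into one further clique.

This is an equilibrium, and its total gain is at least $m^ka$.

An independent set meets each of the $k+1$ cliques at most once. So in any specialized equilibrium, the average gain of the $m^k$ former free riders is at most
$$\mathbb E\,\varphi_a\big(1+\mathrm{Bin}(k,1/m)\big)=a-\varepsilon\,\frac km\Big(1-\frac1m\Big)^k .$$
Each of the other $km+1$ agents gains at most $2$. As $m\to\infty$, the resulting lower bound on the loss tends to $\varepsilon\nu\mathrm e^{-\nu}/(1+\nu)=\kappa\varepsilon$.

For the second bound, take the complete bipartite network $K_{m,m}$ and $a=1$. The equilibrium with all efforts equal to $1/(m+1)$ has total gain $2m^2/(m+1)$. Each of the two specialized equilibria has total gain $m(1+\sigma(m-1))$. The ratio of the latter to the former is
$$\frac12+\sqrt\sigma+\frac{(m\sqrt\sigma-1)^2-\sigma}{2m}.$$
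For $m=\lceil\sigma^{-1/2}\rceil$, this is at most $\frac12+\sqrt\sigma$. ∎

## 6 Welfare in forest networks

At any equilibrium $x$ on a forest, the supporting agents induce only isolated agents and isolated links [10, Section 3.3]. The former are specialists. The latter are pairs of *co-specialists*, whose two efforts sum to $1$.

Let $P$ be the set of these pairs. Join each free rider to every pair that contains one of its neighbours. The resulting bipartite graph $\Gamma$ is a forest, and no free rider is adjacent to both members of a pair. Let $\tilde\varphi$ interpolate $\varphi$ linearly between the integers. It is increasing and 1-Lipschitz.

**Lemma 12 (Rounding on forests).** *Assign numbers $p_u\in[0,1]$ to the co-specialists, summing to $1$ on each pair. For a free rider $i$, let $\mu_i'$ be the number of its specialist neighbours plus the sum of $p_u$ over its co-specialist neighbours. There is a random specialized equilibrium in which each pair gains at least $1$ in total, and each free rider $i$ gains at least $\tilde\varphi(\mu_i')$ in expectation.*

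**Proof.** Describe such an assignment by one variable in $[0,1]$ for each pair. Consider the polytope of assignments for which the total of each free rider $i$ lies between $\lfloor\mu_i'\rfloor$ and $\lceil\mu_i'\rceil$.

The matrix of these constraints has entries $\pm1$ on the links of $\Gamma$, and zeros elsewhere. A forest has at most one perfect matching, so every square subdeterminant is $0$ or $\pm1$. The polytope is therefore integral, and $p$ is the mean of a random integral point of it.

Such a point selects one agent from each pair. Add the specialists, and extend the result to a maximal independent set. The unselected member of each pair gains at least $1$. Before the extension, the number of selected neighbours of $i$ has mean $\mu_i'$ and lies in $\{\lfloor\mu_i'\rfloor,\lceil\mu_i'\rceil\}$. The extension can only increase this number. ∎

### Proof of Theorem 3

At the equilibrium $x$, each pair gains $1$ in total. Thus $W(x)-W^0=|P|+\sum_i\varphi(\mu_i)$, where the sum is over free riders and $\mu_i=x(N_i)\ge1$.

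(a) Apply Lemma 12 with $p_u=(1+4x_u)/6$. A free rider with no co-specialist neighbour loses nothing.

Consider a free rider with $k\ge1$ co-specialist neighbours. Write the sum of their efforts as $j+s$, where $j\le k-1$ is an integer and $0\le s<1$. Then $\mu=m+s$ for an integer $m\ge1$, and
$$\mu'=m-j+\frac{k+4(j+s)}6\ge m+\frac{1+4s}6-\frac{k-1}6 .$$
Put $\delta=\varphi(m+s)-\varphi(m)\in[0,s]$. Since $\varphi(m+1)-\varphi(m)\ge\delta$ and $\varphi(m)\ge1$,
$$\tilde\varphi\Big(m+\frac{1+4s}6\Big)-\frac56\varphi(\mu)\ge\frac{\varphi(m)-4(1-s)\delta}6\ge\frac{1-4s(1-s)}6\ge0 .$$
Hence $\tilde\varphi(\mu')\ge\frac56\varphi(\mu)-\frac{k-1}6$.

Because $\Gamma$ is a forest, the numbers $k-1$ sum to at most $|P|$ over these free riders. The expected total gain is therefore at least
$$|P|+\frac56\sum_i\varphi(\mu_i)-\frac{|P|}6=\frac56\big(W(x)-W^0\big).$$

For sharpness, take two adjacent agents $u,v$, each exerting effort $1/2$. Attach $m$ free riders to each of them, and attach to each free rider its own leaf, who is a specialist. This equilibrium has total gain at least $2m\varphi(3/2)$.

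A maximal independent set contains exactly one agent from each pair formed by a free rider and its leaf, and it omits at least one of $u,v$. Such a pair gains at most $\varphi(2)$ in total, and exactly $1$ on the side of an omitted agent. The total gain is thus at most $m+m\varphi(2)+2\varphi(n)$. Let $\varphi$ tend to $\min(t,3/2)$, using Lemma 5(a). The bound on the ratio of gains tends to $(5m/2+3)/(3m)$, which tends to $5/6$ as $m\to\infty$.

(b) Apply Lemma 12 with $p_u=x_u$. No pair or specialist loses anything, and a free rider loses at most $\varphi(\mu_i)-\tilde\varphi(\mu_i)=b(\mu_i)-\tilde b(\mu_i)$. ∎

## 7 Conclusion

The welfare case for specialized equilibria does not depend on passing to a limit of benefit functions. They always secure half of the largest equilibrium gain from the network, and five sixths of it on forests. For $\sigma_b\ge9/10$, their worst loss in large networks is exactly $\kappa(1-\sigma_b)$.

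We have not determined the worst loss of total welfare at a fixed concavity below $9/10$, and we do not claim that the thresholds $1/2$ and $9/10$, or the constant $M$, are optimal. Some threshold is necessary: by Theorem 1(d), the formula $\kappa(1-\sigma_b)$ fails for $\sigma_b\le0.09$.

## Appendix

**Proof of Lemma 7.** By Theorem 6(a), we may assume either that some term of $Y$ equals $1$ surely, or that $Y$ is binomial with $0<p<1$. We use the bound $\pi_j(t)\le\pi_j(j)$. The numbers $\pi_j(j)$ decrease in $j$, with $\pi_2(2)<0.271$, $\pi_3(3)<0.225$ and $\pi_4(4)<0.196$.

**Case I: some term equals $1$.** Put $t=\mu-1$ and $j=\lfloor t\rfloor$. Then $Y\ge1$, and $Y-1$ is a Bernoulli sum with mean $t$. By (1),
$$\frac{\mathbb Eh(Y)}\mu\le\frac{t\,\pi_j(t)}{1+t}.$$
For $j=0$ this is at most $\kappa$, by definition. For $j=1$ it is largest at $t=\sqrt2$, where it is below $0.202$. For $j=2$, $j=3$ and $j\ge4$ it is at most $\frac34(0.271)$, $\frac45(0.225)$ and $0.196$, respectively. All of these are below $\kappa$.

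**Case II: $Y=\mathrm{Bin}(k,p)$ with $k>\mu=kp$.** Put $q=1-p$ and $j=\lfloor\mu\rfloor$.

If $j\ge4$, then $\mathbb Eh(Y)\le\mu\pi_j(\mu)<0.196\mu$.

If $j=1$, then $h(0)<0$, so $\mathbb Eh(Y)\le\mu(\mu-1)q^{k-1}$. The arithmetic–geometric mean inequality gives $(\mu-1)\big(\frac{k-\mu}{k-1}\big)^{k-1}\le(1-1/k)^k$. Hence
$$(\mu-1)q^{k-1}\le(1-1/k)^{2k-1}\le\mathrm e^{-2}<\kappa .$$

Now let $j\in\{2,3\}$. By (1), $\mathbb E(\mu-Y)_+=\mu\pi_j(\mu)\,\vartheta$, where
$$\ln\vartheta=\sum_{l=1}^j\ln(1-l/k)+(k-j)\ln(1-\mu/k)+\mu .$$
The right side is nonincreasing in $\mu\in[j,k)$. Evaluating it at $\mu=j$, and using the trapezoid bound for a concave function, gives
$$\ln\vartheta\le\sum_{l=1}^j\ln(1-l/k)-\int_0^j\ln(1-s/k)\,ds\le\tfrac12\ln(1-j/k).$$
Thus $\vartheta\le1-j/(2k)$.

Next, $\mathrm e^\mu q^k\ge1-3\mu p/4$. This is trivial if $3\mu p/4\ge1$. Otherwise it follows from
$$-\ln(\mathrm e^\mu q^k)=\sum_{l\ge1}\frac{\mu p^l}{l+1}\le\sum_{l\ge1}\frac{(3\mu p/4)^l}{l},$$
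which holds term by term because $\mu\ge2$.

Put $\lambda=2/(j+1)$, so that $\lambda\mu\le2$. Then $\mathbb Eh(Y)\le\mathbb E(\mu-Y)_+-\lambda\mu q^k$, and therefore
$$\frac{\mathbb Eh(Y)}{\mu}\le\mathrm e^{-\mu}\Big(\frac{\mu^j}{j!}-\lambda\Big)-\frac{\mathrm e^{-\mu}}k\Big(\frac{j\mu^j}{2\,j!}-\frac{3\lambda\mu^2}4\Big).$$
The last bracket is zero for $j=2$ and positive for $j=3$.

As a function of $\mu>0$, the first term is largest at its critical point $\mu_0$, where it equals $\pi_{j-1}(\mu_0)$. The sign of its derivative shows that $\mu_0>2.5$ for $j=2$, and $\mu_0>3.25$ for $j=3$. The first term is therefore at most $\pi_1(2.5)<0.2053$ or $\pi_2(3.25)<0.2048$, respectively. Both are below $\kappa$. ∎

## References

[1] N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM* 55(5), 2008.

[2] S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.

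[3] Y. Bramoullé and R. Kranton. Public goods in networks. *Journal of Economic Theory* 135:478–494, 2007.

[4] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[5] Y. Caro. New results on the independence number. Technical report, Tel Aviv University, 1979. V. K. Wei. A lower bound on the stability number of a simple graph. Bell Laboratories technical memorandum, 1981.

[6] K. N. Chadha and A. A. Kulkarni. Aggregate play and welfare in strategic interactions on networks. arXiv:1906.07630.

[7] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27:713–721, 1956.

[8] J. Mestre, L. K. Trinh and A. Wirth. Rounding the ball LP for fair max-min diversification. arXiv:2609.34269.

[9] P. Pandit and A. A. Kulkarni. A linear complementarity based characterization of the weighted independence number and the independent domination number in graphs. arXiv:1603.05075.

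[10] P. Pandit and A. A. Kulkarni. Refinement of the equilibrium of public goods games over networks: efficiency and effort of specialized equilibria. arXiv:1607.02037.

[11] S. Sakai, M. Togasaki and K. Yamazaki. A note on greedy algorithms for the maximum weighted independent set problem. *Discrete Applied Mathematics* 126:313–322, 2003.

[12] M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. arXiv:1311.4728.
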